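# Continuous Influence Maximization Beyond the Value-Oracle Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a company has a fixed budget for discounts in a social network, and knows each user's purchase probability $p_u(c)$ at every discount $c$. How close to the best expected spread can it get in polynomial time? Yang, Mao, Pei and He proved a data-dependent ratio that deteriorates as users become more sensitive to discounts. The best general ratio known since is $1-1/e$. We show that, under triggering models, sensitivity makes the problem easier. If every $p_u^{\,r}$ is concave for a fixed $r>1$, a semidefinite programming algorithm achieves a constant ratio strictly above $\min_{d\in\mathbb N}\{1-(1-d^{-1/r})^d\}$. For $r=2$ this is more than $\sqrt2-1/2>0.914$. No algorithm for general submodular models achieves such a ratio with polynomially many queries. Under an expected budget, we exceed $\sqrt2-1/2$ for all concave curves. We also give a curve-dependent ratio for arbitrary curves, and prove it optimal for curves with a monotone hazard rate.

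## 1 Introduction

In classical, or discrete, influence maximization (DIM), a few users receive a product for free and start a cascade [14]. A company can also offer partial discounts, which each user accepts with some probability. Yang et al. [22] called the resulting allocation problem continuous influence maximization (CIM).

Their approximation guarantee is Theorem 7 of [22]. Let $B$ be the budget, and let $K$ be the largest expected number of seeds it can buy, rounded up. Then an $\alpha$-approximate DIM solution is $\alpha B/K$-approximate for CIM, and so is its refinement by coordinate descent. For the curve $p(c)=\sqrt c$ of their Example 2, this ratio is $O(\sqrt{B/n})$ on $n$ users. Methods from submodular optimization give $1-1/e-\epsilon$. Can the shape of the curves be used to do better? We make several contributions.

First, for $r>1$ define
$$\rho_r=\min_{d\in\mathbb N}\Big\{1-\big(1-d^{-1/r}\big)^d\Big\},\qquad\text{so that }\rho_2=\sqrt2-\tfrac12=0.9142\ldots\tag{1}$$
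Our main result, Theorem 2, gives a constant ratio strictly greater than $\rho_r$ under triggering models whenever every $p_u^{\,r}$ is concave. The curves may differ between users. Exceeding $\rho_r$ overcomes two barriers. It is exactly the worst-case factor lost in replacing a random configuration by its mean (Theorem 1). It also bounds every efficient algorithm for general submodular models (Theorem 6).

Second, we treat the expected budget, which [22] leaves for future work. There the ratio exceeds $\sqrt2-1/2$ for all concave curves.

Last, for arbitrary curves we obtain the ratio $\min_u\sigma(p_u)-\epsilon$, where $\sigma(p)\ge1-1/e$ depends only on the curve. This is optimal for every curve with a monotone hazard rate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the curve $2c-c^2$ used in the experiments of [22], the optimal ratio is about $0.8279$.

Unlike Theorem 7 of [22], our algorithms require a triggering model. Theorem 6 shows that they cannot extend to all submodular models. The margin over $\rho_r$ comes from a compactness argument, and we do not compute it. The running times are polynomials of large degree.

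Section 2 reviews related work, and Section 3 defines the problem. Section 4 proves the inequalities behind the main algorithm, which appears in Section 5. Section 6 treats arbitrary curves, Section 7 treats general influence models, and Section 8 concludes. All proofs are in the Appendix.

## 2 Related Work

Kempe et al. [14] obtained a ratio approaching $1-1/e$ for marketing strategies with diminishing returns. Tang and Yuan [20] studied finite pools of discounts. Without diminishing returns, Soma et al. [18] obtained $1-1/e$ on the integer lattice. Feldman and Karbasi [10] obtained $1-1/e-\epsilon$ on continuous domains, up to an additive smoothness error. Chen et al. [6], building on Karimi et al. [13], reached $1-1/e-\epsilon$ under triggering models through a concave relaxation. Recent algorithms for DIM [17, 23] attain that ratio in nearly linear time.

The closest work in spirit is that of Filmus et al. [11]. When half of the elements may be chosen, they achieve $0.7533$ for maximum coverage, although the value-oracle threshold for submodular functions is $3/4$. Our separation is driven by the curves, and our guarantee holds for every budget $B\ge1$. Barman et al. [3] found tight Poisson-type ratios for coverage with concave rewards. In Section 6 the nonlinearity lies in the seeding probabilities instead.

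Several of our tools are borrowed. Conditioning a semidefinite hierarchy to control a global constraint is due to Raghavendra and Tan [16]; see also Barak et al. [2]. Small truncated Gaussian perturbations were used by Charikar and Wirth [5] and by Håstad [12]. Section 6 uses partial enumeration [19], pipage rounding [1], and the concavity of exponential rounding for coverage functions [7]. Our lower bounds adapt the hardness of maximum coverage [8, 9] and the symmetry-gap method [15, 21]. The main new ingredient is the extremal analysis behind Section 4, which is uniform over hyper-edges of all sizes.

## 3 Problem Definition

Let $V$ be a set of $n$ users, and let $I(S)$ be the influence spread of a seed set $S$. Each user has a *curve* $p_u:[0,1]\to[0,1]$, which is continuous and nondecreasing with $p_u(0)=0$ and $p_u(1)=1$. We do not assume differentiability.

Under a configuration $C=(c_u)_{u\in V}$, users become seeds independently with probabilities $p_u(c_u)$. The expected spread is $UI(C)$. CIM asks to maximize $UI(C)$ subject to $\sum_uc_u\le B$, where $B\ge1$. The optimum is $OPT$. An algorithm has *ratio* $\rho$ if its output is always feasible and has expected spread at least $\rho\cdot OPT$.

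We call $y_u=p_u(c_u)$ the *level* of $u$. The cost of level $y$ is $q_u(y)=\min\{c:p_u(c)\ge y\}$. If $F(y)$ denotes the expected spread at levels $y$, then CIM becomes
$$\text{maximize }F(y)\quad\text{s.t.}\quad y\in[0,1]^V,\quad\sum_uq_u(y_u)\le B.$$

We assume that $q_u$ can be evaluated. As usual, we disregard numerical precision in real arithmetic, Gaussian sampling and convex programming.

| Notation | Description |
|---|---|
| $q_u(y)$ | Smallest discount giving $u$ the level $y$ |
| $\hat p$ | Least concave function above the curve $p$ |
| $\phi(y)$ | $1-\prod_u(1-y_u)$ |
| $w_u$, $f(w)$ | $w_u=y_u^r$ and $f(w)=\phi(w^{1/r})$, with coordinatewise powers |
| $s_+$ | $\max(s,0)$ |

Table 1: Notation.

## 4 Expected Influence Spread

### 4.1 Computing $F$

In a triggering model there is a random nonempty set $h\subseteq V$, called a hyper-edge, with $I(S)=n\Pr[S\cap h\ne\emptyset]$ [4, 22]. We assume that it can be sampled in polynomial time. Then $F(y)=n\,\mathbb E\,\phi(y_h)$, where $y_h$ is the restriction of $y$ to $h$. The function $\phi$ is monotone and 1-Lipschitz in the $\ell_1$ norm, and
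$$1-e^{-\sum_uy_u}\le\phi(y)\le\min\Big(1,\sum_uy_u\Big),\qquad\phi(\theta y)\ge\theta\phi(y)\quad(0\le\theta\le1).\tag{2}$$
In particular, $f(\theta w)\ge\theta f(w)$.

As in Theorem 11 of [22], sample a collection $H$ of $m_H\ge n^2(n+1+\ln(1/\epsilon))/\epsilon^2$ hyper-edges. Apply Hoeffding's inequality and a union bound over seed sets. With probability at least $1-\epsilon$, the function
$$F_H(y)=\frac n{m_H}\sum_{h\in H}\phi(y_h)$$
is within $\epsilon$ of $F$ everywhere. Both optima are at least 1, because $B\ge1$ and hyper-edges are nonempty. So a ratio $\rho$ for $F_H$ gives the ratio $\rho-3\epsilon$ for $F$. In our algorithms and their analysis, $F$ and $OPT$ refer to $F_H$.

We use the grid $\Gamma=\{0,1/M,\dots,1\}$ with $M=\lceil2n^2/\epsilon\rceil$. Lowering every level by at most $1/M$ lowers $F$ by at most $\epsilon/2$.

### 4.2 Averaging a Lottery

Fix $r>1$. A *lottery* is a random vector of levels with an arbitrary joint distribution. We describe it by $y$ or by $w=y^r$. For the curve $c^{1/r}$, the vector $w$ lists the discounts, and its mean $t=\mathbb Ew$ has the same expected cost.

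**Theorem 1** (Averaging). *Every lottery on a finite set of users satisfies $f(\mathbb Ew)\ge\rho_r\,\mathbb Ef(w)$. The constant $\rho_r$ is best possible.*

**Example 1.** Let $r=2$, and let $w$ be $(1,0)$ or $(0,1)$ with equal probability. Then $\mathbb Ef(w)=1$ and $f(\frac12,\frac12)=\rho_2$. However, $f(\frac12+s,\frac12-s)>\rho_2$ for small $s\ne0$. The covariance of the lottery reveals this improving direction.

### 4.3 Perturbing the Average

The expression minimized in Eq. 1 equals 1 at $d=1$ and tends to 1 as $d\to\infty$. So it has a largest minimizer $D\ge2$. Put $\eta=1/(2D)$.

Given a lottery with mean $t$, let $b_u$ be the indicator of $w_u\ge3/4$. Call $u$ *active* if $t_u\le3/5$ and $\mathbb Eb_u\ge\eta$. For a centered Gaussian vector $G$ and $\delta>0$, define
$$\xi_u=\begin{cases}\delta G_u\text{ clipped to }[-\sqrt\delta,\sqrt\delta\,]&\text{if }u\text{ is active},\\0&\text{otherwise}.\end{cases}\tag{3}$$
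An active user has $t_u\ge3\eta/4$. If $\sqrt\delta\le\eta/24$, it therefore has $t_u+\xi_u\in[\eta/2,2/3]$.

**Lemma 1** (Perturbation). *There are $\delta,\gamma>0$, depending only on $r$ and with $\sqrt\delta\le\eta/24$, for which the following holds. Take any lottery on a finite set and any centered Gaussian vector $G$. If at most $D$ users are active, assume that $\operatorname{Cov}(G_u,G_v)=\operatorname{Cov}(b_u,b_v)$ for all active $u,v$. Then*
$$\mathbb Ef(t+\xi)\ge(\rho_r+\gamma)\,\mathbb Ef(w).$$

## 5 A Semidefinite Programming Algorithm

In this section every $p_u^{\,r}$ is concave. The cost $Q_u(w)=q_u(w^{1/r})$ inverts $p_u^{\,r}$. So it is continuous, convex and nondecreasing, with $Q_u(0)=0$ and $Q_u(1)\le1$. Put $a_u=Q_u(3/4)$.

### 5.1 The Relaxation

Lemma 1 needs a lottery on each hyper-edge, and hyper-edges may be large. We encode these lotteries by prefix variables. For $h=\{u_1,\dots,u_{|h|}\}$, set $z_{h,0}=0$ and
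$$z_{h,i}=\frac1M\Big\lfloor M\big(1-(1-z_{h,i-1})(1-y_{u_i})\big)\Big\rfloor.\tag{4}$$
The last of these, $z_h=z_{h,|h|}$, satisfies $\phi(y_h)-n/M\le z_h\le\phi(y_h)$.

Regard all $y_u$ and $z_{h,i}$ as variables with values in $\Gamma$, and let $k=\lceil\eta^{-3}\epsilon^{-4}\rceil$. The relaxation has a probability distribution for every set of at most $k+D+3$ variables. These distributions agree on common variables. Each obeys Eq. 4 whenever it includes the variables involved. Write $\tilde{\mathbb E}$ for the resulting local expectations.

For every assignment $\beta$ to at most $k$ of the levels, with indicator $\mathbf 1_\beta$, we require
$$\sum_u\tilde{\mathbb E}\big[\mathbf 1_\beta Q_u(w_u)\big]\le B\,\tilde{\mathbb E}[\mathbf 1_\beta],\qquad\tilde{\mathbb E}\big[\mathbf 1_\beta\,(1,b)(1,b)^{\mathsf T}\big]\succeq0.\tag{5}$$
The objective is to maximize $\frac n{m_H}\sum_h\tilde{\mathbb E}z_h$. For fixed $r$ and $\epsilon$, this is a semidefinite program of polynomial size.

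### 5.2 The Rounding

**Algorithm 1** Condition and Perturb

**Input:** Hyper-edges $H$, costs $Q_u$, budget $B$.
**Output:** Configuration $C$.

1. Solve the relaxation. Throughout, let $\Sigma$ be the covariance matrix of $b$ under the current local distributions.
2. Choose $j$ uniformly from $\{0,\dots,k-1\}$, and repeat the following $j$ times. Pick $v$ maximizing $\sum_ua_u\Sigma_{uv}^2$, sample $y_v$, and condition on its value.
3. Let $t_u=\tilde{\mathbb E}w_u$, and determine the active users. Draw $G\sim N(0,\Sigma)$, and form $\xi$ by Eq. 3 with the $\delta$ of Lemma 1.
4. Put $Z=\sum_uQ_u(t_u+\xi_u)$, $X=(Z/B-1)_+$ and $\bar w=(t+\xi)/(1+X)$.
5. Return $c_u=q_u(\bar w_u^{1/r})$ for every $u$.

**Theorem 2** (Main theorem). *For every $r>1$ there is $\gamma_r>0$ with the following property. Under a triggering model in which every $p_u^{\,r}$ is concave, Algorithm 1 with a suitable constant $\epsilon$ runs in polynomial time and has ratio $\rho_r+\gamma_r$.*

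### 5.3 The Expected Budget

If a discount is paid only when it is accepted, the natural constraint is $\sum_uc_up_u(c_u)\le B$.

**Corollary 2.1** (Expected budget). *Under a triggering model with arbitrary concave curves, CIM with the expected budget has a polynomial-time algorithm of ratio $\sqrt2-\frac12+\gamma_2$.*

## 6 CIM and DIM

The curves of Theorem 2 have infinite slope at zero. We now return to the original budget and allow all curves, including smooth and non-concave ones. Define $\sigma(p)$ as the supremum of the numbers $s\in[0,1)$ such that every random discount $c$ satisfies
$$1-\exp\big(\mathbb E\ln(1-s\,p(c))\big)\le\hat p(\mathbb Ec).\tag{6}$$

**Theorem 3** (Data-dependent approximation). *For every fixed $\epsilon>0$, CIM under a triggering model has a polynomial-time algorithm of ratio $\min_u\sigma(p_u)-\epsilon$.*

A curve has a *monotone hazard rate* if $-\ln(1-p)$ is convex. This includes all three curves in the experiments of [22].

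**Theorem 4** (Exact threshold). *Suppose that $a=\sup_{c>0}p(c)/c$ is finite, as it is for every curve with a monotone hazard rate. Let*
$$\pi(p)=\inf_{c:\,p(c)>0}\frac{1-e^{-ac}}{p(c)}.$$
*Then $\sigma(p)\le\pi(p)$, with equality if the hazard rate is monotone. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has a constant ratio above $\pi(p)$ in the Independent Cascade model when all users have the curve $p$.*

**Example 2.** For $p(c)=2c-c^2$ we have $a=2$. The infimum is attained near $c=0.705$, and the optimal ratio is about $0.8279$.

Theorem 6 of [22] shows that, for integer budgets, CIM and DIM have the same optimum when $p(c)\le c$ everywhere. The same condition determines when CIM inherits the threshold $1-1/e$ of DIM.

**Theorem 5** (CIM and DIM). *Every curve has $\sigma(p)\ge1-1/e$. If $p(c)\le c$ everywhere, then $\sigma(p)=\pi(p)=1-1/e$. If $p(c)>c$ somewhere, and $p(c)<1$ for all $c<1$, then $\sigma(p)>1-1/e$.*

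## 7 General Influence Models

Suppose that $I$ is an arbitrary monotone submodular function, available through a value oracle. We record a symmetry-gap bound for comparison with the results above.

**Theorem 6** (Value oracles). *Let all users have the curve $p$. Fix an integer $d\ge2$ and a discount $c_0$ with $p(c_0)>0$. No algorithm making $e^{o(n)}$ queries has a constant ratio above*
$$1-\Big(1-\frac{\hat p(c_0/d)}{p(c_0)}\Big)_+^d.$$
*In particular, it cannot exceed $\rho_r$ for $p(c)=c^{1/r}$, nor $1-1/e$ when $\sup_{c>0}p(c)/c$ is finite.*

## 8 Conclusions

We showed that triggering models allow better approximations of CIM than general submodular models do. When the $r$-th powers of the curves are concave, second moments give an improvement over the exact limit of averaging. For monotone hazard rates, we determined the optimal ratio. An explicit value of $\gamma_r$, the optimal ratio for the curves $c^{1/r}$, and practical implementations remain open.

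## Appendix: Proofs of Theoretical Results

### Proof of Theorem 1

For a lottery $y$, write $x_u=\|y_u\|_r=t_u^{1/r}$, so that $f(t)=\phi(x)$. Let $\rho$ be the infimum of $\phi(x)/\mathbb E\phi(y)$ over nonzero lotteries on finite sets. Since $\mathbb Ey_u\le x_u$, Eq. 2 gives
$$\frac{\phi(x)}{\mathbb E\phi(y)}\ge\frac{1-e^{-s}}{\min(1,s)},\qquad s=\sum_ux_u.\tag{7}$$
The uniform lottery on the $d$ unit vectors $e_1,\dots,e_d$ has ratio $1-(1-d^{-1/r})^d$. Hence $1-1/e\le\rho\le\rho_r<1$.

By monotone convergence, the *gap* $\phi(x)-\rho\,\mathbb E\phi(y)$ is nonnegative for countably many users as well. Call a lottery on countably many users *extremal* if its gap is zero and $0<\sum_ux_u<\infty$. Let $g(t)=-\ln(1-t^{1/r})$, so that $f(t)=1-\exp(-\sum_ug(t_u))$.

**Lemma 2.** *After users with $x_u=0$ are deleted, an extremal lottery is uniform on $e_1,\dots,e_d$ for some finite $d\ge2$. Moreover, $g''(1/d)>0$.*

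*Proof.* We have $P:=\prod_u(1-x_u)\ge1-\rho>0$. There are at least two users, because a single user has ratio at least 1.

*Step 1: optimality conditions.* Put
$$\lambda_u=\partial_uf(t)=\frac P{r\,x_u^{r-1}(1-x_u)},\qquad L(z)=\sum_u\lambda_uz_u^r-\rho\,\phi(z).$$
Take a level vector $z$ with finitely many nonzero entries, and replace $y$ by $z$ with probability $\theta$. The gap is nonnegative and vanishes at $\theta=0$. Its right derivative there is $L(z)-\mathbb EL(y)$. Termwise differentiation is valid because $\sum_ux_u<\infty$ and $x_u\le\rho<1$.

Thus $L(z)\ge\mathbb EL(y)$. Taking limits of truncations extends this to all $z$. Therefore $y$ almost surely minimizes $L$.

If a minimizer of $L$ has a coordinate equal to 1, all its other coordinates are zero. Let $\mathcal E$ be the event that no coordinate of $y$ equals 1. Since $\sum_uy_u<\infty$ almost surely, on $\mathcal E$ every product $\prod_{v\ne u}(1-y_v)$ is positive. As $r>1$, the derivative of $L$ in coordinate $u$ is then negative at zero. So $0<y_u<1$ and this derivative vanishes at $y_u$. That is,
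$$\Big(\frac{y_u}{x_u}\Big)^{r-1}=\rho\prod_{v\ne u}\frac{1-y_v}{1-x_v}\qquad\text{almost surely on }\mathcal E.\tag{8}$$

*Step 2: every $y_v$ has essential supremum 1.* Suppose this fails for $v$. Multiplying $y_v$ by $\theta$ multiplies $x_v$ by $\theta$, so the gap is affine in $\theta$. It is nonnegative on a neighborhood of $\theta=1$ and zero at 1. Hence it is identically zero.

In particular, the lottery with $\theta=1/2$ is extremal, and it has the same event $\mathcal E$. Apply Eq. 8 to both lotteries for some $u\ne v$. On $\mathcal E$ we get
$$\frac{1-y_v}{1-x_v}=\frac{1-y_v/2}{1-x_v/2},$$
which means $y_v=x_v$. Outside $\mathcal E$ another coordinate equals 1, so $y_v=0$. Thus $x_v^r=\Pr[\mathcal E]\,x_v^r$, and $y_v$ is constant. We may now take $\theta=1/x_v$. The gap becomes $1-\rho>0$, a contradiction.

*Step 3: there are finitely many users.* By Step 2, $L$ has minimizers $z$ with $z_v$ arbitrarily close to 1. They satisfy $L(z)\ge\lambda_vz_v^r-\rho$. Hence $\min L=\lambda_v-\rho=L(e_v)$, and all $\lambda_v$ have a common value $\lambda$. The formula for $\lambda_v$ now bounds $x_v$ away from zero. So the number $d$ of users is finite.

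*Step 4: only unit vectors occur.* Let $\mathcal S$ be the closed support of $w$. By continuity,
$$\rho f(w)=\rho+\lambda\Big(\sum_uw_u-1\Big)\qquad\text{for all }w\in\mathcal S.$$
By Step 2 and compactness, $\mathcal S$ contains a point with $w_v=1$. The identity forces this point to be $e_v$.

Suppose that $f<1$ at some point of $\mathcal S$. That point has $\sum_uw_u<1$. So the convex hull of $\mathcal S$ has full dimension, and the mean $t$ lies in its interior. Every $t'$ near $t$ is then the mean of a lottery on $\mathcal S$, which gives
$$f(t')\ge\rho+\lambda\Big(\sum_ut'_u-1\Big),$$
with equality at $t$. This contradicts the strict concavity of $f$ in a single coordinate. Hence $f=1$ on $\mathcal S$, and $\mathcal S=\{e_1,\dots,e_d\}$.

*Step 5: the weights are equal.* Every point of the simplex is the mean of a lottery on unit vectors. So $t$ minimizes $\sum_ug(t_u)$ on the simplex, and it lies in the relative interior. For $u\ne v$ this implies
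$$g'(t_u)=g'(t_v),\qquad g''(t_u)+g''(t_v)\ge0.$$
For a scalar argument $t$, put $s=t^{-1/r}>1$, and let $s_0=r/(r-1)$. Differentiation gives
$$g'=\frac{s^r}{r(s-1)},\qquad g''=(r-1)(g')^2(s_0-s),\qquad\frac{d\ln g'}{ds}=\frac{(r-1)(s-s_0)}{s(s-1)}.$$
Suppose that $s_u<s_v$. Since $1/(s(s-1))$ is strictly decreasing,
$$0=\int_{s_u}^{s_v}\frac{s-s_0}{s(s-1)}\,ds<\frac1{s_0(s_0-1)}\int_{s_u}^{s_v}(s-s_0)\,ds.$$
Thus $s_u+s_v>2s_0$, so $g''(t_u)+g''(t_v)<0$, a contradiction. Therefore every $t_u$ equals $1/d$, and $g''(1/d)\ge0$.

Finally, suppose that $g''(1/d)=0$. Then $s=s_0$ at $1/d$. Differentiating the formula for $g''$ twice gives $g''''=-(r-1)(g')^2s''<0$ at that point, because $t^{-1/r}$ has a positive second derivative. So $g(1/d+\theta)+g(1/d-\theta)<2g(1/d)$ for small $\theta\ne0$, again a contradiction. ∎

**Lemma 3.** *Let $y^1,y^2,\dots$ be lotteries on finite sets whose ratios tend to $\rho$. Number the users so that $x^j_1\ge x^j_2\ge\cdots$. Along a subsequence, $(y^j_1,\dots,y^j_d)$ converges in distribution to an extremal lottery of the form in Lemma 2, and $\sum_{u>d}x^j_u\to0$.*

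*Proof.* Pad each lottery with users of level zero. The right side of Eq. 7 tends to 1 as $s\to0$ and as $s\to\infty$. So we may assume that $\sum_ux^j_u\to s\in(0,\infty)$, and that $x^j_u\to x_u$ for each $u$. Put $\mu=s-\sum_ux_u\ge0$.

Choose $m_j\to\infty$ slowly enough that $\sum_{u\le m_j}|x^j_u-x_u|\to0$, and let $\Lambda^j=\sum_{u>m_j}y^j_u$. Minkowski's inequality gives
$$\|\Lambda^j\|_r\le\sum_{u>m_j}x^j_u\to\mu.$$
By tightness, we may assume that $(\Lambda^j,y^j_1,y^j_2,\dots)$ converges in distribution to $(\Lambda,y_1,y_2,\dots)$ in the product topology. The limit has $\|y_u\|_r=x_u$ and $\|\Lambda\|_r\le\mu$.

The ordering gives $\max_{u>m_j}x^j_u\to0$. Since $r>1$,
$$\mathbb E\max_{u>m_j}(y^j_u)^r\le\sum_{u>m_j}(x^j_u)^r\to0.$$
For numbers $z_u\in[0,1]$ we have $|\prod_u(1-z_u)-e^{-\sum_uz_u}|\le\max_uz_u\cdot\sum_uz_u$. It follows that $\prod_{u>m_j}(1-x^j_u)\to e^{-\mu}$, and that $\prod_{u>m_j}(1-y^j_u)-e^{-\Lambda^j}\to0$ in probability.

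For fixed $m$, deleting the users $m<u\le m_j$ changes $\phi(x^j)$ and $\mathbb E\phi(y^j)$ by at most $\sum_{u>m}x_u+o(1)$. Letting $j\to\infty$ and then $m\to\infty$, we obtain
$$0<1-e^{-\mu}\prod_{u\ge1}(1-x_u)=\rho\,\mathbb E\Big[1-e^{-\Lambda}\prod_{u\ge1}(1-y_u)\Big].\tag{9}$$

Add a user with level $y_0=1-e^{-\Lambda}$. The function $c\mapsto(1-e^{-c^{1/r}})^r$ is concave: with $z=c^{1/r}$, its derivative $((1-e^{-z})/z)^{r-1}e^{-z}$ is decreasing. Jensen's inequality gives $x_0:=\|y_0\|_r\le1-e^{-\mu}$.

The gap of the enlarged lottery is nonnegative, and the product on the left of Eq. 9 is positive. So Eq. 9 forces $x_0=1-e^{-\mu}$, and the enlarged lottery is extremal. By Lemma 2, its levels are 0 or 1. Since $y_0<1$, we get $y_0=0$ and $\mu=0$. Lemma 2 now describes $(y_1,y_2,\dots)$, and $\sum_{u>d}x^j_u\to s-\sum_{u\le d}x_u=0$. ∎

Apply Lemma 3 to a minimizing sequence. It gives $\rho=1-(1-d^{-1/r})^d\ge\rho_r$. Hence $\rho=\rho_r$, and every $d$ arising in Lemma 3 satisfies $2\le d\le D$. ∎

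### Proof of Lemma 1

We claim that there is $\kappa\in(0,1)$ such that every lottery with $f(t)<(\rho_r+\kappa)\mathbb Ef(w)$ has at most $D$ active users and satisfies
$$\sum_{u,v\text{ active}}\partial_u\partial_vf(t)\operatorname{Cov}(b_u,b_v)\ge\kappa.\tag{10}$$

Otherwise, take a counterexample for each $\kappa=1/j$ and apply Lemma 3. For $u\le d$, both $t_u$ and $\mathbb Eb_u$ tend to $1/d\in[2\eta,1/2]$. The other means tend to zero uniformly. So eventually the active users are exactly $1,\dots,d$.

Let $\mathbf J$ be the all-ones matrix. On these users, the Hessian of $f$ and the covariance of $b$ converge respectively to
$$(1-\rho_r)\big(g''(1/d)\,\mathrm{Id}-g'(1/d)^2\,\mathbf J\big)\qquad\text{and}\qquad\frac1d\,\mathrm{Id}-\frac1{d^2}\,\mathbf J.$$
The sum in Eq. 10 therefore tends to $(1-\rho_r)\,g''(1/d)\,(1-1/d)$. This is positive by Lemma 2, a contradiction. The claim follows.

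Now take any lottery. Suppose first that $f(t)\ge(\rho_r+\kappa)\mathbb Ef(w)$. We always have $t+\xi\ge(1-2\sqrt\delta/\eta)\,t$. For small $\delta$, it follows that
$$f(t+\xi)\ge(1-2\sqrt\delta/\eta)f(t)\ge(\rho_r+\kappa/2)\,\mathbb Ef(w).$$

In the other case, at most $D$ coordinates move, and they stay in $[\eta/2,2/3]$. The remaining coordinates enter $1-f$ only through a fixed factor in $[0,1]$. So the derivatives of $f$ up to order three in the moving coordinates are bounded in terms of $r$ alone.

Each active $G_u$ has variance at most 1, and clipping occurs only when $|G_u|>\delta^{-1/2}$. Hence, for active $u$ and $v$,
$$\mathbb E\xi_u=0,\qquad\mathbb E\xi_u\xi_v=\delta^2\operatorname{Cov}(b_u,b_v)+O(\delta^3),\qquad\mathbb E|\xi_u|^3=O(\delta^3).$$
Taylor's theorem and Eq. 10 give $\mathbb Ef(t+\xi)\ge f(t)+\kappa\delta^2/2-O_r(\delta^3)$. For small $\delta$ this is at least $(\rho_r+\kappa\delta^2/4)\,\mathbb Ef(w)$, by Theorem 1 and $\mathbb Ef(w)\le1$.

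Fix $\delta$ small enough for both cases, and let $\gamma=\kappa\delta^2/4$. ∎

### Proof of Theorem 2

Take $\epsilon=\gamma/10$. By Eq. 5, every conditioned solution satisfies the budget in expectation and has $\Sigma\succeq0$. So the algorithm is well defined. Its output is feasible, because convexity and $Q_u(0)=0$ give $\sum_uQ_u(\bar w_u)\le Z/(1+X)\le B$. Write $\Phi(w)=F(w^{1/r})$.

*The value before rescaling.* Round an optimal solution down to $\Gamma$. This gives a point of the relaxation with value at least $OPT-\epsilon\ge(1-\epsilon)OPT$. Conditioning preserves the objective in expectation.

Fix the outcome of Step 2 and a hyper-edge $h$. Let $A$ be the set of active users of $h$ if there are at most $D$ of them, and let $A=\emptyset$ otherwise. Build a lottery on $h$ as follows. First sample $y_A$ from its local distribution. Then, for $i=1,\dots,|h|$, sample $(y_{u_i},z_{h,i})$ from its local distribution given $(y_A,z_{h,i-1})$.

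By induction, each tuple $(y_A,z_{h,i-1},y_{u_i},z_{h,i})$ has its prescribed distribution. So this lottery has the prescribed single-user marginals, and the prescribed covariances on $A$. It obeys Eq. 4, so $\mathbb E\phi(y_h)\ge\tilde{\mathbb E}z_h$. Apply Lemma 1, sum over $h$, and average over Step 2:
$$\mathbb E\,\Phi(t+\xi)\ge(\rho_r+\gamma)(1-\epsilon)OPT.\tag{11}$$

*The mean cost.* Fix the outcome of Step 2 and an active user $u$. We check that, for every real $s$,
$$\mathbb E(t_u+\xi_u-s)_+\le\tilde{\mathbb E}(w_u-s)_+.$$
If $|s-t_u|\ge\sqrt\delta$, the left side equals $(t_u-s)_+$, and Jensen's inequality applies. Otherwise $s\le2/3$. The left side is then at most $2\sqrt\delta\le\eta/12$. The right side is at least $\eta/12$, since $w_u\ge3/4$ with probability at least $\eta$.

The two variables have the same mean, so $t_u+\xi_u$ is dominated by $w_u$ in the convex order. Hence $\mathbb EQ_u(t_u+\xi_u)\le\tilde{\mathbb E}Q_u(w_u)$. For inactive users this is Jensen's inequality. Therefore $\mathbb E_GZ\le B$, where $\mathbb E_G$ averages over $G$ only.

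*Concentration of the cost.* Let $R=\max_v\sum_ua_u\Sigma_{uv}^2$. Since $a_ub_u\le Q_u(w_u)$, every conditioned solution has $\sum_ua_u\tilde{\mathbb E}b_u\le B$. So the potential $\sum_ua_u\Sigma_{uu}$ lies in $[0,B]$.

Conditioning on $y_v$ lowers $\Sigma_{uu}$ in expectation by $\operatorname{Var}(\tilde{\mathbb E}[b_u\mid y_v])$. By Cauchy–Schwarz and $\Sigma_{vv}\le1$, this is at least $\Sigma_{uv}^2$. Each conditioning thus lowers the potential by at least $R$ in expectation. Summing over $k$ steps shows that $\mathbb ER\le B/k$ at the end of Step 2.

For active $u$, convexity bounds the slope of $Q_u$ on $[0,2/3]$ by $12a_u$. As $12\delta\le1$, the cost $Q_u(t_u+\xi_u)$ is an $a_u$-Lipschitz function of $G_u$. Also $\sum_{u\text{ active}}a_u\le B/\eta$. The Gaussian Poincaré inequality states that $\operatorname{Var}_GZ\le\mathbb E_G[\nabla Z^{\mathsf T}\Sigma\nabla Z]$. With Cauchy–Schwarz, it gives
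$$\operatorname{Var}_GZ\le\sum_{u,v\text{ active}}a_ua_v|\Sigma_{uv}|\le(B/\eta)^{3/2}\sqrt R.$$
Since $X\le|Z-\mathbb E_GZ|/B$, we conclude that $\mathbb EX\le\eta^{-3/4}k^{-1/4}\le\epsilon$.

*Rescaling.* By Eq. 2 and the feasibility of $\bar w$,
$$\Phi(t+\xi)\le(1+X)\Phi(\bar w)\le\Phi(\bar w)+X\cdot OPT.$$
With Eq. 11, this gives the ratio $\rho_r+\gamma-2\epsilon$ on $H$. Sampling $H$ loses another $3\epsilon$. The theorem follows with $\gamma_r=\gamma/2$. ∎

### Proof of Corollary 2.1

Level $y$ now costs $y\,q_u(y)$. Take $r=2$ and $Q_u(w)=\sqrt w\,q_u(\sqrt w)$. At $w=y^2$, the right derivative of $Q_u$ is $\frac12\big(q_u(y)/y+q_u'(y+)\big)$. This is nondecreasing, because $q_u$ is convex and $q_u(0)=0$.

So $Q_u$ is continuous, convex and nondecreasing, with $Q_u(0)=0$ and $Q_u(1)\le1$. The proof of Theorem 2 uses no other property of the costs. ∎

### Proof of Theorem 3

Assume that $1/\epsilon$ is an integer. The algorithm tries every multiple $s$ of $\epsilon$ in $[0,1-\epsilon]$. It also tries every set $A$ of $\min(n,\epsilon^{-2})$ users, with every feasible $z\in\Gamma^V$ supported on $A$. Each trial produces a feasible solution as described below, and the best one is returned.

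We analyze one trial. Let $s$ be the largest candidate not exceeding $\min_u\sigma(p_u)$.*Enumeration.* Let $y^*$ be an optimal grid solution, and let $y^*_A$ be $y^*$ with its entries outside $A$ set to zero. Choose $A$ greedily for the submodular function $A\mapsto F(y^*_A)$. Put $z=y^*_A$ and $m_u=\partial_uF(z)$. For $u\notin A$, the marginal gain $y^*_um_u$ is at most each of the greedy gains. Hence $y^*_um_u\le\epsilon^2F(z)$.

*A concave program.* For each $u\notin A$, choose a distribution $\mu_u$ on $\{y\in\Gamma:ym_u\le\epsilon^2F(z)\}$. Require the total expected cost, together with the cost of $z$, to be at most $B$. Maximize $F(z+x)$, where $x$ vanishes on $A$ and
$$x_u=1-\exp\big(\mathbb E_{\mu_u}\ln(1-sy)\big)\qquad(u\notin A).$$
Each hyper-edge contributes 1 minus a nonnegative multiple of the exponential of a linear function of $\mu$. So the program is concave. Point masses at $y^*$ show that its optimum is at least $sF(y^*)$.

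*Realizing the levels.* Let $\nu_u$ maximize the mean level among distributions on $\{y\in\Gamma:ym_u\le\epsilon F(z)\}$ whose expected cost is at most that of $\mu_u$. This linear program has an optimum supported on at most two levels. Its value is at least $x_u-1/M$, as the following two cases show.

- If $m_u\le\epsilon F(z)$, all grid levels are allowed. Eq. 6 gives $x_u\le\hat p_u(\mathbb E_{\mu_u}q_u(y))$. Take a random discount attaining this envelope, and round its levels down.
- Otherwise $\mu_u$ is supported on levels $y\le\epsilon$. There $-\ln(1-sy)\le sy/(1-sy)\le y$. So $\mu_u$ itself has mean at least $x_u$.

*Rounding.* Give each $u\notin A$ the mean level of $\nu_u$. While two of the distributions are not point masses, raise the probability of the upper level in one and lower it in the other, keeping the expected cost fixed. This is possible because $q_u$ is strictly increasing. Along this line $F$ is convex, since it is multilinear with nonpositive mixed derivatives. Move to the better endpoint, where one more distribution is a point mass.

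At most one distribution remains at the end. Replace it by its lower level. The solution is now feasible. This last step loses at most $\epsilon F(z)$, because $\partial_uF\le m_u$ at all points above $z$.

The total value is at least $(s-2\epsilon)OPT$. Accounting for the choice of $s$ and for sampling, and rescaling $\epsilon$, proves the theorem. ∎

### Proof of Theorem 4

Apply Eq. 6 to the discount that equals $c$ with probability $\theta$ and 0 otherwise. Use $\hat p(\theta c)\le a\theta c$, and let $\theta\to0$. This gives $-\ln(1-sp(c))\le ac$, so $\sigma(p)\le\pi(p)$.

Suppose the hazard rate is monotone. Then $-\ln(1-p(c))/c$ is nondecreasing, which also shows that $a$ is finite. Fix $c'>0$ and put $a'=p(c')/c'$. For $c\le c'$, concavity gives $\hat p(c)\ge a'c$. For $c\ge c'$, we have $-\ln(1-p(c))\ge a'c$. In both cases $\hat p(c)\ge1-e^{-a'c}$.

Taking the supremum over $c'$ gives $\hat p(c)\ge1-e^{-ac}$. For $s=\pi(p)$ we also have $-\ln(1-sp(c))\le ac$. These two inequalities imply Eq. 6, so $\sigma(p)=\pi(p)$.

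For hardness we use Proposition 3.2 of [8], which extends [9]. For all $T>1$ and $0<\epsilon<1/e$, given a set system and an integer $k$, it is NP-hard to distinguish these cases:

- Some $k$ sets cover the universe.
- For every $\beta\le T$, any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\epsilon$ of it.

With $T=\ln(1/\epsilon)$, the second bound holds for all $\beta$.

Fix $c_0$ with $p(c_0)>0$, and put $B=c_0k$. We may assume $B\ge1$, since bounded $k$ can be handled by enumeration. Create a node for each set, and equally many nodes for each element, with $N\ge ak/\epsilon$ element nodes in total. Each set node activates the nodes of its elements with probability 1.

In the first case $OPT\ge p(c_0)N$. In the second case $I(S)\le|S|+N(1-e^{-|S|/k}+\epsilon)$, and every feasible configuration has $\mathbb E|S|\le ac_0k$. Jensen's inequality gives $OPT\le N(1-e^{-ac_0}+2\epsilon)$.

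On this graph $UI$ has a closed form. A constant ratio above $(1-e^{-ac_0}+2\epsilon)/p(c_0)$ would therefore distinguish the cases with constant probability. This bound can be made arbitrarily close to $\pi(p)$. ∎

### Proof of Theorem 5

Let $\psi(y)=-\ln(1-(1-1/e)y)$. It is strictly convex, with $\psi(0)=0$ and $\psi(1)=1$. For a random discount with mean $\bar c$, we get $\mathbb E\psi(p(c))\le\mathbb Ep(c)\le\hat p(\bar c)$. So $\sigma(p)\ge1-1/e$. If $p(c)\le c$ everywhere, then $a=1$ and $\pi(p)\le1-1/e$, and Theorem 4 gives equality.

For the last claim, it suffices to find $\theta<1$ such that every random discount satisfies
$$\mathbb E\psi(p(c))\le-\theta\ln(1-\hat p(\bar c)).\tag{12}$$
Indeed, $-\ln(1-sy)\le\psi(y)/\theta$ on $[0,1]$ for some $s>1-1/e$.

The slope of $\hat p$ at zero exceeds 1. So there are $\lambda>1$ and $c_*>0$ such that, at every $\bar c\in(0,c_*]$, the function $\hat p$ has a supporting line $\ell$ of slope at least $\lambda$. This line satisfies $\ell(c)\ge\max(p(c),\lambda c)$.

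Fix $c_1\in(1/\lambda,1)$ and $y_1\in(p(c_1),1)$. For $c\ge c_1$ we have $\psi(p(c))\le1\le\ell(c)/(\lambda c_1)$. For $c\le c_1$ we have $\psi(p(c))\le(\psi(y_1)/y_1)\,\ell(c)$. Both coefficients are below 1, and $\mathbb E\ell(c)=\hat p(\bar c)$. This proves Eq. 12 for $0<\bar c\le c_*$, and the case $\bar c=0$ is trivial.

If $\bar c>c_*$, then $x=\hat p(\bar c)\ge c_*$. Hence $\mathbb E\psi(p(c))\le x\le-\ln(1-x)/(1+c_*/2)$. Take $\theta$ to be the largest of the three coefficients. ∎

### Proof of Theorem 6

Put $\theta=1/d$, $N=p(c_0)n$ and $B=\theta c_0n$. For real $s_1,s_2$, let $m=\theta s_1+(1-\theta)s_2$ and
$$\Psi(s_1,s_2)=\begin{cases}m_+^d&\text{if }s_1\ge s_2,\\(s_1)_+(s_2)_+^{d-1}&\text{if }s_1\le s_2.\end{cases}$$
In the first region the gradient is $(m_+^{d-1},(d-1)m_+^{d-1})$. In the second it is $(s_2^{d-1},(d-1)s_1s_2^{d-2})$ for $s_1>0$, and zero for $s_1<0$. These expressions agree on the diagonal. They are nonnegative and nondecreasing in both arguments.

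Fix $\epsilon>0$. For $A,S\subseteq V$, define
$$s_1=1+\frac{\epsilon N-|S\cap A|}{\theta N},\qquad s_2=1-\frac{\epsilon N+|S\setminus A|}{(1-\theta)N},\qquad I_A(S)=1-\Psi(s_1,s_2).$$
The properties of $\Psi$ make $I_A$ monotone and submodular, with values in $[0,1]$ and $I_A(\emptyset)=0$. Whenever $|S\cap A|\le\theta|S|+\epsilon N$, we have $s_1\ge s_2$, and so
$$I_A(S)=I_0(S):=1-(1-|S|/N)_+^d.$$

Put each user in $A$ independently with probability $\theta$. By Hoeffding's inequality, a fixed $S$ has $I_A(S)\ne I_0(S)$ with probability at most $\exp(-2\epsilon^2p(c_0)^2n)$. So, with probability $1-o(1)$, the algorithm runs on $I_A$ exactly as it does on $I_0$.

On $I_0$, its output generates a seed set independent of $A$, with $\mathbb E|S|\le n\hat p(\theta c_0)$. By Jensen's inequality, its expected value on $I_A$ is at most the bound in the theorem plus $o(1)$.

On the other hand, $I_A(S)\ge1-(s_1)_+$. For $s_1\le1$ this follows from $\Psi(s_1,s_2)\le\Psi(s_1,1)$, and otherwise it is trivial. Offer $c_0$ to $\min(|A|,\lfloor\theta n\rfloor)$ users of $A$. Then $|S\cap A|/(\theta N)\to1$ in probability, so $\mathbb E_A\,OPT\ge1-\epsilon d-o(1)$. Letting $\epsilon\to0$ proves the bound.

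For $p(c)=c^{1/r}$, take $c_0=1$ and minimize over $d$. If $a=\sup_{c>0}p(c)/c$ is finite, then $\hat p(c_0/d)\le ac_0/d$. Choose $p(c_0)/c_0$ close to $a$ and let $d\to\infty$. ∎
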